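\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assume}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\e{\varepsilon}
\def\pa{\partial}
\def\one{\mathbf{1}}

\title[Dynamic Cournot-Nash Equilibrium with Observed Actions]{Dynamic Cournot-Nash Equilibrium with Observed Actions: The Sharp Rate and the $\log\log n$ Horizon}
\author{Claude}
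\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n$-player games with $N$ dates in which the players have independent, time-evolving types and may observe each other's actions. Suppose that actions lie in compact intervals and that the cost is strongly convex, Lipschitz and Lasry-Lions monotone, but not necessarily of potential type. We prove that every perfect Bayesian equilibrium is within $O(n^{-2^{1-N}})$ of the dynamic Cournot-Nash equilibrium, provided that $N\geq4$ or that the players interact through their mean action.

The exponent, which halves with each additional date, is exact for a class of smooth, weakly coupled games with two persistent private types. This class contains the liquidation model of Backhoff-Veraguas and Zhang with persistent binary shocks, capped sales, and a transaction cost equal to a large multiple of $N$. In that model, in the range $N\leq cn^{1/6}$, all equilibria converge to the Cournot-Nash equilibrium up to a horizon of $(1+o(1))\log_2\log n$ dates, and not beyond. When $N/\log\log n\to\infty$, some exact equilibria converge instead to the cartel solution.
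\end{abstract}

\maketitle

\section{Introduction}

This paper is about the finite games which a dynamic Cournot-Nash equilibrium is meant to describe. In such an equilibrium, introduced by Acciaio, Backhoff-Veraguas and Jia \cite{ABJ}, a negligible player chooses actions at $N$ dates as her type is gradually revealed to her, and her cost depends on the distribution of actions in the population. Backhoff-Veraguas and Zhang \cite{BZ} proved existence and uniqueness without any potential structure, and applied their results to optimal liquidation under price impact.

The interest of this object comes from the expectation that it predicts the behaviour of $n$ players when $n$ is large. A dynamic game, however, offers a possibility which is absent from a static one: players may watch what the others do, learn about their types, and retaliate. We ask how far this can move an equilibrium of the $n$-player game away from the Cournot-Nash prediction. For the games considered below, the answer is
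\[
n^{-2^{1-N}}.
\]
This tends to zero for fixed $N$, but it ceases to be small as soon as $N$ is about $\log_2\log n$. For $n=10^9$ and $N=10$ it is approximately $0.96$.

Our results are organized as follows.

In Section \ref{sec:upper} we prove the upper bound (Theorem \ref{thm:upper}). We assume compact action intervals and a cost which is strongly convex in the action, Lipschitz in the distribution, and monotone up to a small defect. The cost may be non-separable and non-potential, and the types need not be Markovian. The bound applies to all perfect Bayesian equilibria, including mixed and asymmetric ones, and its constants are explicit. An ordinary sampling error has to be added, but it is absorbed when $N\geq 4$ or when the interaction is through the mean. We use no regularity of strategies or value functions. Instead we estimate the largest influence which one player can exert on the others, and show that moving back one date costs at most a square root.

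In Section \ref{sec:lower} we show that all these square roots do occur (Theorem \ref{thm:lower}). We take the quadratic cost of \cite{BZ}, with two persistent private types and a smooth, weak interaction through the mean. We assume that larger actions harm the other players at each date, and that the last actions are strategic substitutes. Every such game has exact equilibria at distance of order $n^{-2^{1-N}}$ from its Cournot-Nash equilibrium. The reason is that a player's reputation before the last date is worth an amount of order $1/n$. This suffices to distort actions by $n^{-1/2}$ at date $N-1$, hence by $n^{-1/4}$ at date $N-2$, and so on.

In Section \ref{sec:liquidation} we treat the liquidation model of \cite{BZ}, with persistent binary shocks, capped sales, a transaction cost equal to a large multiple of $N$, and $N\leq cn^{1/6}$. Although its cost is quadratic and monotone, the Cournot-Nash approximation has a threshold at $(1+o(1))\log_2\log n$ trading dates. Moreover, the cartel solution is attained by an exact equilibrium up to an error of order $\sqrt{\log\log n/N}$ per date (Theorem \ref{thm:liquidation}). A final example, with a Lipschitz cost, has the same threshold under complete information.

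\subsection{Related Literature}

For static games, the passage from Nash to Cournot-Nash equilibria was studied by Blanchet and Carlier \cite{BC}; see also \cite{MMP}. The closest dynamic result is \cite[Proposition 2.8]{ABJ}. It concerns strategies which respond to types but not to actions, assumes that the limiting distribution of actions is deterministic, and gives no rate.

In the theory of mean field games \cite{LL}, the convergence of closed-loop equilibria has been established for diffusion models through the master equation \cite{CDLL}, by compactness \cite{La}, and by direct monotonicity estimates \cite{CJR,JM}. There the players respond to states rather than to actions. In discrete time, H\"ofer, Soner and Y{\i}lmaz \cite{HSY} prove convergence of symmetric Markov perfect equilibria for small time steps and a short horizon. It has been known since Green \cite{Gr} that retaliation can survive in large populations when the horizon is infinite; see \cite{DGG} for mean field games and \cite{FLP} for the effect of noisy observation. We are not aware of an earlier sharp rate, or of a sharp admissible horizon, for the set of all perfect equilibria with observed actions.

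The construction in Section \ref{sec:lower} uses three ideas from repeated games. Beno\^it and Krishna \cite{BK} used multiple equilibria near the end of a game to enforce earlier behaviour. Punishments which last one period and are enforced by their own repetition are due to Abreu \cite{Ab}. Most importantly, Chou and Geanakoplos \cite{CG} and Conlon \cite{Co} showed that in smooth finitely repeated games a very small amount of commitment or irrationality sustains cooperation, because a small distortion has a second order cost and a first order external effect. That amplification mechanism is theirs. We show that it is set off in exact equilibrium by the ordinary types of a Cournot-Nash game, that it can be run in the presence of states and learning, and that no equilibrium can amplify faster. In contrast with the reputation model of \cite{KMRW}, we add no committed types.

\vspace{10pt}

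\noindent\textbf{Notation.} Throughout, $n,N\geq2$. The type spaces $\cX_1,\dots,\cX_N$ are Polish, the action spaces $\cY_1,\dots,\cY_N$ are compact intervals, and $\cX,\cY$ are their products. We write $|\cdot|$ for the Euclidean norm, $D$ for the diameter of $\cY$, $\cW_1$ for the Wasserstein distance on $\cP(\cY)$, and $m[\nu]$ for the mean of $\nu$. The law of a random vector $Z$ is $\cL(Z)$, and $\|Z\|=(\E|Z|^2)^{1/2}$. We abbreviate $x_{s:t}=(x_s,\dots,x_t)$. The law of the types is $\eta\in\cP(\cX)$, with first marginal $\eta_1$ and fixed Borel transition kernels $\eta^{x_{1:t}}(dx_{t+1})$. For $y^1,\dots,y^n\in\cY$ we put
\[
\nu_y^{-i}=\frac1{n-1}\sum_{j\neq i}\delta_{y^j},\qquad \bar y^{-i}=m[\nu_y^{-i}].
\]

\section{Convergence by an Influence Estimate}\label{sec:upper}

Let $F:\cX\times\cY\times\cP(\cY)\to\R$ be the cost. A pair $(X,Y)$ with $X\sim\eta$ is a causal coupling if, for each $t$, $Y_{1:t}$ is independent of $X$ given $X_{1:t}$. It is a \emph{dynamic Cournot-Nash equilibrium} if, with $\hat\nu=\cL(Y)$ held fixed, it minimizes $\E F(X,Y,\hat\nu)$ among causal couplings. Write
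\[
\Delta(x;y,z;\nu,\nu'):=F(x,y,\nu)-F(x,z,\nu)-F(x,y,\nu')+F(x,z,\nu').
\]

\begin{assume}\label{ass:upper}
The cost is $C^1$ in $y$, and $F$ and $\nabla F:=\nabla_yF$ are bounded and Borel. Moreover:
\begin{enumerate}[(i)]
\item $y\mapsto F(x,y,\nu)-\frac\alpha2|y|^2$ is convex, for some $\alpha>0$.
\item With respect to $\cW_1$, the map $\nu\mapsto F(x,y,\nu)$ is $M$-Lipschitz and the map $\nu\mapsto\nabla F(x,y,\nu)$ is $L$-Lipschitz.
\item For some $\ell\in[0,\alpha/2)$ and all random variables $X,Y,Z$,
\[
\E\,\Delta(X;Y,Z;\cL(Y),\cL(Z))\geq-\ell\|Y-Z\|^2 .
\]
\end{enumerate}
We set $\gamma:=\alpha/2-\ell$ and $B:=\max\{D,\,M/\gamma,\,LD/\gamma\}$.
\end{assume}

Point (iii) holds with $\ell=0$ when $F=c(x,y)+V[\nu](y)$ and $V$ is Lasry-Lions monotone. It also holds with $\ell=L$ whenever $L<\alpha/2$, because
\begin{equation}\label{eq:Delta}
|\Delta(x;y,z;\nu,\nu')|\leq L|y-z|\,\cW_1(\nu,\nu').
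\end{equation}

\subsection{The $n$-player game}

The type paths $X^1,\dots,X^n$ are independent with law $\eta$, and player $i$ pays $F(X^i,Y^i,\nu_Y^{-i})$. At date $t$, player $j$ knows her own history $o_t^j=(x^j_{1:t},y^j_{1:t-1})$. Before the actions of date $t$ are chosen, the signals
\[
\zeta_t^j=\varphi_t(x_t^j,y_{t-1}^j),\qquad j=1,\dots,n,
\]
become public. Here $\varphi_t$ is a given Borel map onto a Polish space, and $\varphi_1$ depends on $x_1$ only. Thus types, actions, both or neither may be observed. The public history $h_t$ is the list of all signals up to date $t$. A strategy of player $j$ is a family of Borel kernels $\sigma_t^j(dy_t\,|\,o_t^j,h_t)$. We use the standard equilibrium notion for independent types, cf.\ \cite{FT}.

\begin{definition}\label{def:PBE}
A strategy profile $\sigma$ is a \emph{perfect Bayesian equilibrium} (PBE) if there are Borel kernels $\mu_t^j(do_t^j\,|\,h_t)$, called beliefs, with the following properties at every public history.
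\begin{enumerate}[(a)]
\item $\mu_t^j(\cdot\,|\,h_t)$ is carried by the own histories compatible with the signals of $j$, and it depends on $h_t$ only through $(h_{t-1},\zeta_t^j)$.
\item If $o_t^j\sim\mu_t^j(\cdot\,|\,h_t)$ is extended to $o_{t+1}^j$ by $\sigma_t^j$ and the kernel of $\eta$, then $\mu^j_{t+1}(\cdot\,|\,h_t,\zeta_{t+1}^j)$ is a conditional law of $o_{t+1}^j$ given $\zeta_{t+1}^j$. Likewise, $\mu_1^j$ is obtained by conditioning $\eta_1$.
\item For each $i$ and each compatible $o_t^i$, the strategy $\sigma^i$ minimizes the expected cost of $i$ when the others follow $\sigma$ and their own histories have law $\bigotimes_{j\neq i}\mu_t^j(\cdot\,|\,h_t)$.
\end{enumerate}
\end{definition}

With a single type and observed actions, this is subgame perfection.

\subsection{Comparison with blind play}

We shall compare each continuation of a PBE with a game in which nobody looks at future signals. Fix a date $t$ and a law $\mu$ of an own history. Draw $o_t\sim\mu$ and complete the type path $X$ with the kernels of $\eta$. A \emph{plan} is a $\cY$-valued random vector $Z$ whose first $t-1$ entries are the actions recorded in $o_t$, and such that $Z_s$ is a function of $(o_t,X_{1:s})$ for $s\geq t$. Plans form a closed convex subset of $L^2$. We call a $\cY$-valued $Y$ \emph{admissible} if $\E[Y|o_t,X]$ is a plan. Actions generated by a strategy are admissible. When $t=1$ and $\mu=\eta_1$, so are the actions of any causal coupling.

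Let $\nu$ be a random measure independent of $(o_t,X)$. By strong convexity, a unique plan $Z$ minimizes $\E F(X,Z,\nu)$. With $G:=\E[\nabla F(X,Z,\nu)|o_t,X]$, its optimality condition gives
\begin{equation}\label{eq:VI}
\E[G\cdot(Y-Z)]\geq0\qquad\text{for all admissible }Y.
\end{equation}
Given laws $\mu^1,\dots,\mu^n$ and independent data $(o_t^j,X^j)$, a \emph{blind equilibrium} is a family of plans $Z^1,\dots,Z^n$ such that each $Z^j$ is the best plan against $\nu_Z^{-j}$.

\begin{lemma}\label{lem:exist}
Blind equilibria exist. There is exactly one dynamic Cournot-Nash equilibrium, and it has the form $(X,T(X))$ for an adapted map $T$.
\end{lemma}

\begin{proof}
Let $Z,Z'$ be the best plans against $\nu,\nu'$, where the pair $(\nu,\nu')$ is independent of the data. Adding their inequalities \eqref{eq:VI} gives $\alpha\|Z-Z'\|\leq L\,\E\cW_1(\nu,\nu')$. Hence the map which sends $n$ laws of independent action paths to the laws of the $n$ best plans is continuous on the compact convex set $\cP(\cY)^n$. Schauder's theorem yields a blind equilibrium. The same argument on $\cP(\cY)$ yields a plan which is best against its own law. By \eqref{eq:VI} and strong convexity, a best plan is the only optimal causal coupling. Finally, if $Z,Z'$ are two Cournot-Nash equilibria, then
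\[
-\ell\|Z-Z'\|^2\leq\E\Delta(X;Z,Z';\cL(Z),\cL(Z'))\leq-\alpha\|Z-Z'\|^2,
\]
so that $Z=Z'$.
\end{proof}

We need a finite version of monotonicity. Let $J\subset\{1,\dots,n\}$ omit at most one index. For $j\in J$, the measure $\nu_y^{-j}$ is within $2D/n$ of the empirical measure of $(y^k)_{k\in J}$. Apply Assumption \ref{ass:upper}(iii) to a uniformly chosen index in $J$, and use \eqref{eq:Delta} twice. After taking expectations we obtain, for arbitrary random arrays,
\begin{equation}\label{eq:mono}
\frac1{|J|}\sum_{j\in J}\E\Delta(X^j;Y^j,Z^j;\nu_Y^{-j},\nu_Z^{-j})\geq-\ell e^2-\frac{4LD}{n}e,
\qquad e^2:=\frac1{|J|}\sum_{j\in J}\|Y^j-Z^j\|^2 .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $Z,Z'$ be blind equilibria for two families of laws which differ only for player $i$, realized with the same data for all $j\neq i$. Then $\E\cW_1(\nu_Z^{-i},\nu_{Z'}^{-i})\leq2B/n$.
\end{lemma}

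\begin{proof}
For $j\neq i$, optimality and strong convexity give
\[
\E\Delta(X^j;Z^j,Z'^j;\nu_Z^{-j},\nu_{Z'}^{-j})\leq-\alpha\|Z^j-Z'^j\|^2 .
\]
By \eqref{eq:mono} with $J=\{j\neq i\}$, we get $(\alpha-\ell)e\leq4LD/n$. Now use $\alpha-\ell\geq2\gamma$.
\end{proof}

In the next lemma the $Y^j$ may be correlated in any way.

\begin{lemma}\label{lem:approx}
Suppose that, for every $j$,
\begin{gather*}
\E F(X^j,Y^j,\nu_Y^{-j})\leq\E F(X^j,Z^j,\nu_Y^{-j})+\delta,\\
\E[G^j\cdot(Y^j-Z^j)]\geq0,\qquad\|\nabla F(X^j,Z^j,\nu_Z^{-j})-G^j\|\leq\beta .
\end{gather*}
Then $\big(\frac1n\sum_j\|Y^j-Z^j\|^2\big)^{1/2}\leq\sqrt{\delta/\gamma}+\beta/\gamma+4B/n$.
\end{lemma}

\begin{proof}
Strong convexity gives
\[
\E\big[F(X^j,Y^j,\nu_Z^{-j})-F(X^j,Z^j,\nu_Z^{-j})\big]\geq\tfrac\alpha2\|Y^j-Z^j\|^2-\beta\|Y^j-Z^j\|.
\]
So the left side of \eqref{eq:mono}, for $J=\{1,\dots,n\}$, is at most $\delta-\frac\alpha2e^2+\beta e$. Thus $\gamma e^2\leq\delta+(\beta+4LD/n)e$, and the claim follows.
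\end{proof}

\subsection{The influence of one player}

Fix a PBE. For a public history $h$ at date $t$, let $\E_h$ refer to the play in which all own histories are drawn independently from the beliefs and everybody follows $\sigma$. A \emph{signal rule} $b$ for player $i$ is a sequence of Borel maps prescribing $\zeta^i_u=b_u(h_{u-1})$ for $u>t$. Let $\E_{h,b}$ refer to the play of the players $j\neq i$ when they start from the beliefs at $h$ and follow $\sigma$, while the signals of $i$ are produced by $b$. We define the influence at date $t$ by
\[
d_t:=\sup\big|\E_{h,b}f(\nu_Y^{-i})-\E_{h',b'}f(\nu_Y^{-i})\big|.
\]
The supremum runs over all players $i$, signal rules $b,b'$, $1$-Lipschitz functions $f$ on $\cP(\cY)$, and date $t$ histories $h,h'$ which differ at most in the entry $\zeta_t^i$. Clearly $d_t\leq D\leq B$.

\begin{prop}\label{prop:influence}
Under Assumption \ref{ass:upper}, we have $d_t\leq81B\,n^{-2^{t-N}}$ for all $t$. Moreover, if $h$ is a public history at a date $t<N$ and $Z^i$ is a plan for the belief $\mu_t^i(\cdot\,|\,h)$, then
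\begin{equation}\label{eq:coarse}
\E_hF(X^i,Y^i,\nu_Y^{-i})\leq\E_hF(X^i,Z^i,\nu_Y^{-i})+Md_{t+1}.
\end{equation}
\end{prop}

\begin{proof}
We first prove \eqref{eq:coarse}, and then turn it into a recursion for $d_t$.

\vspace{5pt}
\textit{Step 1:} Let $t<N$. The law of the signals $(\zeta^j_{t+1})_{j\neq i}$ under $\E_{h,b}$ does not depend on $b$. Given these signals, the histories $o_{t+1}^j$, $j\neq i$, are independent. By (a) and (b) in Definition \ref{def:PBE}, their laws are the beliefs at date $t+1$, whatever the signal of $i$ is. Conditioning on these signals therefore gives
\begin{equation}\label{eq:rules}
\big|\E_{h,b}f(\nu_Y^{-i})-\E_{h,b'}f(\nu_Y^{-i})\big|\leq d_{t+1}.
\end{equation}

Let $U^i$ consist of $o_t^i$, of $X^i$, and of the uniform variables which player $i$ uses for randomization. It is independent of the corresponding variables of the other players. Once $U^i$ is fixed, any strategy of $i$ generates a signal rule. In particular $\E_hf(\nu_Y^{-i})$ is an average of terms $\E_{h,b'}f(\nu_Y^{-i})$, so that
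\begin{equation}\label{eq:rules2}
\big|\E_{h,b}f(\nu_Y^{-i})-\E_hf(\nu_Y^{-i})\big|\leq d_{t+1}.
\end{equation}

By (c), the left side of \eqref{eq:coarse} is at most the expected cost of $i$ when she deviates to $Z^i$. Given $U^i$, the function $F(X^i,Z^i,\cdot)$ is deterministic and $M$-Lipschitz. Apply \eqref{eq:rules} to this function and to the rules generated by $Z^i$ and by $\sigma^i$. Averaging over $U^i$ proves \eqref{eq:coarse}.

\vspace{5pt}
\textit{Step 2:} Let $Z$ be a blind equilibrium for the beliefs at $h$, and let $G^j$ be as in \eqref{eq:VI}. Condition on $(o_t^j,X^j)$. Replacing one of the independent vectors $Z^k$, $k\neq j$, changes $\nabla F(X^j,Z^j,\nu_Z^{-j})$ by at most $LD/(n-1)$. The Efron-Stein inequality, summed over coordinates, yields
\[
\|\nabla F(X^j,Z^j,\nu_Z^{-j})-G^j\|^2\leq\frac{L^2D^2}{2(n-1)}\leq\frac{L^2D^2}{n}.
\]
Lemma \ref{lem:approx} and \eqref{eq:coarse} now give, for each $i$,
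\begin{equation}\label{eq:near}
\E_h\cW_1(\nu_Y^{-i},\nu_Z^{-i})\leq2\Big(\sqrt{Bd_{t+1}}+\frac{5B}{\sqrt n}\Big).
\end{equation}

\vspace{5pt}
\textit{Step 3:} If $h,h'$ differ only in $\zeta_t^i$, then by (a) their beliefs differ only for player $i$. At date $N$, strict convexity and (c) show that the PBE actions themselves form a blind equilibrium. So $d_N\leq2B/n$ by Lemma \ref{lem:stable}. For $t<N$, use \eqref{eq:rules2} and \eqref{eq:near} at both $h$ and $h'$, and Lemma \ref{lem:stable} in between:
\[
d_t\leq2d_{t+1}+4\sqrt{Bd_{t+1}}+\frac{20B}{\sqrt n}+\frac{2B}n\leq6\sqrt{Bd_{t+1}}+\frac{22B}{\sqrt n}.
\]
Since $6\cdot9+22\leq81$, the bound follows by backward induction.
\end{proof}

We measure the error of the Cournot-Nash prediction for a PBE $\sigma$ with outcome $(X^j,Y^j)_{j\leq n}$ by
\[
\cE(\sigma):=\Big(\frac1n\sum_{j=1}^n\E|Y^j-T(X^j)|^2\Big)^{1/2}.
\]

\begin{thm}\label{thm:upper}
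Under Assumption \ref{ass:upper}, for any signal maps $\varphi_t$, every PBE satisfies
\[
\cE(\sigma)\leq13B\,n^{-2^{1-N}}+7B\,n^{-1/(N+2)}.
\]
If $N\geq4$, or if $F$ depends on $\nu$ only through $m[\nu]$, then $\cE(\sigma)\leq20B\,n^{-2^{1-N}}$.
\end{thm}

\begin{proof}
Put $Z^j=T(X^j)$, $\hat\nu=\cL(Z^j)$ and $G^j=\nabla F(X^j,Z^j,\hat\nu)$. Averaging \eqref{eq:coarse} over $h_1$, we may apply Lemma \ref{lem:approx} with $\delta=Md_2$. This gives
\begin{equation}\label{eq:final}
\cE(\sigma)\leq9B\,n^{-2^{1-N}}+\frac{4B}n+\frac\beta\gamma,\qquad\beta:=\|\nabla F(X^1,Z^1,\nu_Z^{-1})-G^1\|.
\end{equation}
Let $r=3n^{-1/(N+2)}$. If $r\leq1$, partition $\cY$ into $k\leq(3/r)^N$ cells of diameter at most $2rD$. Matching mass inside the cells and using the Cauchy-Schwarz inequality, we find
\[
\|\cW_1(\nu_Z^{-1},\hat\nu)\|\leq2rD+\frac D2\sqrt{\frac k{n-1}}\leq7D\,n^{-1/(N+2)}.
\]
The resulting bound is trivial if $r>1$. Hence $\beta/\gamma\leq7Bn^{-1/(N+2)}$. For $N\geq4$ we have $N+2\leq2^{N-1}$. If $F$ depends only on the mean, then $\beta\leq L\|\bar Z^{-1}-m[\hat\nu]\|\leq LD/\sqrt n$.
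\end{proof}

\begin{remark}
If the signals do not depend on actions, a deviation does not affect the other players, and we can take $\delta=0$. The first term in \eqref{eq:final} then disappears. For interactions through the mean this gives $\cE(\sigma)\leq5B/\sqrt n$ for every $N$. The slow rate is thus caused by the observation of actions.
\end{remark}

Theorem \ref{thm:upper} does not assert that a PBE exists. The equilibria needed in the next two sections will be constructed directly.

\section{Sharpness in the Quadratic Case}\label{sec:lower}

From now on actions are observed and types are private, that is, $\zeta_t^j=y_{t-1}^j$. In this section $\cY_t=[0,1]$ and
\begin{equation}\label{eq:quadratic}
F(x,y,\nu)=\tfrac12|x-y|^2+W(y,m[\nu]),
\end{equation}
where $W$ is $C^2$ on a neighbourhood of $[0,1]^{2N}$. All bounds on $W$ refer to this cube. Fix $p\in(0,1/4]$ and $\Gamma\geq1$, and put
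\[
\e:=\frac{p^2}{400\,\Gamma^2},\qquad H:=\frac{4\Gamma^2}p,\qquad\text{so that}\quad\e H=\frac p{100}.
\]

\begin{assume}\label{ass:lower}
$ $
\begin{enumerate}[(i)]
\item $\cX_t=\{x_-,x_+\}\subset[3/8,5/8]$ with $x_+-x_-\geq p$. The law $\eta$ is that of a Markov chain whose initial probabilities and transition probabilities $\eta(x'|x)$ are at least $p$, and $\eta(x_+|x_+)-\eta(x_+|x_-)\geq p$.
\item $|\pa_{y_t}W|\leq\e$ for all $t$, and all row and column sums of the matrix
\[
\Lambda_{ts}:=\sup|\pa^2_{y_ty_s}W|+\sup|\pa^2_{y_tm_s}W|
\]
are at most $\e$.
\item There are $\e\geq g_1\geq\dots\geq g_N>0$, with $g_t\leq2g_{t+1}$, such that
\[
|\pa_{m_t}W|\leq\Gamma g_t,\qquad g_N\leq\pa^2_{y_Nm_N}W\leq\Gamma g_N,
\]
and $\pa_{m_t}W(y,m)\geq g_t$ whenever $y_s\geq1/4$ for all $s\geq t$.
\end{enumerate}
\end{assume}

For fixed $N$, let $W_0$ be any $C^2$ function with $\pa_{m_t}W_0>0$ for all $t$ and $\pa^2_{y_Nm_N}W_0>0$. Then all small positive multiples of $W_0$ satisfy (ii) and (iii), with a suitable $\Gamma$.

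By Schur's test, $\Lambda$ has norm at most $\e$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. Hence Assumption \ref{ass:upper} holds with $\alpha=1-\e$, $L=\ell=\e$, $M=\Gamma\e\sqrt N$, and thus $B=D=\sqrt N$. Throughout this section we impose Assumption \ref{ass:lower} and
\begin{equation}\label{eq:n}
n\geq N^2(\e g_N)^{-4}.
\end{equation}

\subsection{Reference plays}

We first describe the behaviour which we intend to enforce. A \emph{position} $\cS$ at date $t$ consists of past actions $y^j_{1:t-1}$ and, if $t>1$, of \emph{reports} $r^j\in\{x_-,x_+\}$. The report is the type which player $j$ is believed to have had at date $t-1$. Given $\cS$, let $X^j_{t:N}$ be independent chains with $X_t^j\sim\eta(\cdot|r^j)$, or $X_1^j\sim\eta_1$ if $t=1$. Let $\cG_s^j$ be generated by $X_s^j$ and all $X_u^k$ with $k\leq n$ and $t\leq u<s$. Every array of types has positive probability, so we regard random variables as functions of this array.

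A \emph{wedge} is a vector $\theta\in[-p/100,p/100]^N$ with $\theta_N=0$. Put $\chi_s\equiv1$ for $s\neq N-1$, and $\chi_{N-1}(x)=\one_{\{x=x_+\}}$. The \emph{reference play} from $\cS$ with wedge $\theta$ is given by $Z_s^j=y_s^j$ for $s<t$ and
\begin{equation}\label{eq:ref}
Z_s^j=X_s^j+\theta_s\chi_s(X_s^j)-\E\big[\pa_{y_s}W(Z^j,\bar Z^{-j})\,\big|\,\cG_s^j\big],\qquad s\geq t .
\end{equation}
In other words, the conditional marginal cost $\E[\pa_{y_s}F\,|\,\cG_s^j]$ equals $\theta_s\chi_s(X_s^j)$ instead of zero.

The right side of \eqref{eq:ref} is an $\e$-contraction on $[0,1]$-valued arrays in the supremum norm, so there is a unique solution. It is $C^1$ in the past actions by the implicit function theorem, and $|Z_s^j-X_s^j|\leq p/50$ for $s\geq t$. Write $Z_t^j=z^j(X_t^j)$. The two \emph{reference actions} $z^j(x_\pm)$ lie in $[1/4,3/4]$, satisfy $z^j(x_+)-z^j(x_-)\geq p/2$, and each is closest to its own type. By uniqueness and the Markov property, the continuation of a reference play after date $t$ is the reference play from the position with actions $Z_{1:t}$ and reports $X_t$.

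\begin{lemma}\label{lem:ref}
Let $Z,Z'$ be reference plays starting at date $t$, evaluated at the same types.
\begin{enumerate}[(i)]
\item If they have the same position and wedges $\theta,\theta'$, then
\[
\big|Z'^j_s-Z_s^j-(\theta_s'-\theta_s)\chi_s(X_s^j)\big|\leq\beta_s,\qquad s\geq t,
\]
where $\beta$ is deterministic and $|\beta|_{\ell^q}\leq2\e|\theta'-\theta|_{\ell^q}$ for $q=1,2$.
\item Suppose that they have the same wedge, and that their positions differ only in the report of player $i$ and, by an amount $\xi$, in her last action. Then
\[
|Z'^j_s-Z_s^j|\leq\frac{2\e}n\quad(j\neq i),\qquad\sum_{s\geq t}|Z'^i_s-Z_s^i|\leq2\e\Big(|\xi|+\frac Nn\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\delta_s$ be the maximum of $|Z'^j_s-Z_s^j|$ over players and types. Then $\delta_s\leq|\theta_s'-\theta_s|+(\Lambda\delta)_s$, and we can take $\beta=\Lambda\delta$.

(ii) Let $\delta$ be the largest difference between $Z'^j_s$ and $Z_s^j$, for $j\neq i$, where we even allow the two type arrays to differ in the path of $i$. By independence, the conditional expectations in \eqref{eq:ref} can be coupled so that all players other than $i$ have the same future types. This gives $\delta\leq\e(\delta+\frac1{n-1})$, so $\delta\leq2\e/n$. Next let $\delta_s^i=\max|Z'^i_s-Z_s^i|$, for equal type arrays. Conditional laws given $\cG_s^i$ do not depend on $r^i$, so $\delta_s^i\leq(\Lambda\delta^i)_s+\e\delta$ for $s\geq t$. Sum over $s\geq t$ and use $\delta_{t-1}^i=|\xi|$.
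\end{proof}

\subsection{The last two dates}

At date $N$, equation \eqref{eq:ref} is the first order condition of a convex problem, so the reference actions are exact best responses. The next lemma quantifies the advantage of being taken for the type $x_+$.

\begin{lemma}\label{lem:last}
The reference actions at date $N$ have the following properties.
\begin{enumerate}[(i)]
\item Keep the reports fixed. If all actions of date $N-1$ change by at most $w$, so do all reference actions. If only the action of $i$ changes, by $\xi$, then the reference actions of the others change by at most $2\e|\xi|/n$.
\item Keep the past actions fixed and change $r^i$ from $x_-$ to $x_+$. Then all reference actions change by at most $1/n$. For either value of $X_N^i$, the expected cost of $i$ decreases by an amount between $p^2g_N^2/(4n)$ and $1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the first case, the largest change $\delta$ satisfies $\delta\leq\e\max\{\delta,w\}$. In the second, the largest change among the others then satisfies $\delta\leq\e(\delta+\frac{|\xi|}{n-1})$.

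(ii) Let $z,z'$ be the old and the new reference actions. First change the law of $X_N^i$ in \eqref{eq:ref} while keeping $z$ fixed. The expectation in the equation for $z^j(x)$ increases by an amount $I^j(x)$. Here $I^i=0$ and, by Assumption \ref{ass:lower}(i) and (iii),
\[
\frac{p^2g_N}{2(n-1)}\leq I^j(x)\leq\frac{\Gamma g_N}{n-1},\qquad j\neq i.
\]
Since $|z'^j-z^j+I^j|\leq\e\max|z'-z|$, we get $\max|z'-z|\leq2\Gamma g_N/(n-1)\leq1/n$, and then
\[
z'^j(x)-z^j(x)\leq-\Big(\frac{p^2}2-2\e\Gamma\Big)\frac{g_N}{n-1}\leq-\frac{p^2g_N}{4n},\qquad j\neq i.
\]
For every $y_N^i\in[1/4,3/4]$ we have $g_N\leq\pa_{m_N}W\leq1$. So the expected cost of each such action decreases by an amount in the stated range. The same holds for the minimum over these actions, which is the expected cost of $i$.
\end{proof}

\begin{lemma}\label{lem:seed}
Fix a position at date $N-1$ and a wedge with $|\theta_{N-1}|\leq a:=\e g_{N-1}n^{-1/2}$, and let $z^j$ be the reference actions. There are probability measures $\rho^j$, supported within $2/n$ of $z^j(x_-)$, for which no player gains by deviating from the following behaviour.

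At date $N-1$, player $j$ plays $z^j(x_+)$ if her type is $x_+$, and draws her action from $\rho^j$ otherwise. Her new report is $x_+$ if and only if her action equals $z^j(x_+)$. At date $N$, everybody takes the reference action.

The $\rho^j$ can be chosen as Borel functions of the position.
\end{lemma}

\begin{proof}
Let $J^i(x,y,r)$ be the expected cost of player $i$ of type $x$ who takes the action $y$ and is assigned the report $r$. Here the others use $z^j(x_+)$ and $\rho^j$ and are assigned their true types as reports, and reference actions are taken at date $N$.

Consider the auxiliary game in which player $i$ chooses $y\in[0,1]$ to minimize $J^i(x_-,y,x_-)$, with $\rho^j$ as the mixed strategy of player $j$. Its costs are continuous in the chosen actions and in the past actions. It has a mixed equilibrium by Glicksberg's theorem, and the equilibrium correspondence has closed graph. The Kuratowski-Ryll-Nardzewski theorem thus gives a Borel selection $(\rho^j)$. Let $w$ be the largest distance, over all $j$, from a point in the support of $\rho^j$ to $z^j(x_-)$.

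Because the last action of $i$ satisfies its first order condition,
\[
\pa_yJ^i(x,y,r)=y-x+\E[\pa_{y_{N-1}}W]+\E\big[\pa_{m_N}W\;\pa_y\bar Y_N^{-i}\big].
\]
By Lemma \ref{lem:last}(i), the last term is at most $2\e/n$ in absolute value. Put $\xi=y-z^i(x)$. By Lemma \ref{lem:last}, all actions are within $\max\{|\xi|,w\}+1/n$ of the reference play. Subtracting \eqref{eq:ref}, we obtain
\begin{equation}\label{eq:Jprime}
\big|\pa_yJ^i(x,y,r)-\xi-\theta_{N-1}\chi_{N-1}(x)\big|\leq\e|\xi|+\e w+\frac1n .
\end{equation}
At a point in the support of $\rho^i$ we have $\xi\,\pa_yJ^i(x_-,y,x_-)\leq0$, and so $(1-\e)|\xi|\leq\e w+1/n$. Hence $w\leq2/n$. In particular $\rho^j$ does not charge $z^j(x_+)$, so the reports of conforming players are indeed true.

Integrating \eqref{eq:Jprime}, and using $2/n\leq a$, gives
\begin{equation}\label{eq:Jgrowth}
J^i(x,y,r)-J^i(x,z^i(x),r)\geq\tfrac14\xi^2-2a|\xi|\geq-4a^2 .
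\end{equation}
A deviating player of type $x_+$ receives the report $x_-$. By \eqref{eq:Jgrowth} and Lemma \ref{lem:last}(ii), her cost increases by at least $(p^2/4-16\e^2)g_N^2/n>0$. For the type $x_-$, only the deviation to $z^i(x_+)$ remains to be checked. There $|\xi|\geq p/2$, so this action costs at least $p^2/20-1/n>0$ more than $z^i(x_-)$.
\end{proof}

\subsection{Amplification}

The type $x_+$ can thus be made to move in either direction at date $N-1$. We now use this freedom to reward and punish earlier behaviour.

\begin{definition}\label{def:enforce}
A vector $\theta$ with $\theta_N=0$ is \emph{enforceable} if there are numbers $a_1\geq\dots\geq a_{N-1}=\e g_{N-1}n^{-1/2}$ such that $-a_t\leq\theta_t\leq0$ and $a_t\leq Hg_t$ for all $t<N$, and
\begin{equation}\label{eq:enforce}
a_t^2\leq\one_{\{t<N-2\}}\,(a_{t+1}^2-\theta_{t+1}^2)+\frac p2\,g_{t+1}a_{t+1},\qquad t\leq N-2 .
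\end{equation}
\end{definition}

Note that $a_t\leq p/100$, so $\theta$ is a wedge. Also, by \eqref{eq:n},
\begin{equation}\label{eq:small}
N/n\leq\e g_ta_t\qquad\text{for all }t<N.
\end{equation}

\begin{prop}\label{prop:enforce}
If $\theta$ is enforceable, there is a PBE whose outcome agrees with the reference play from date $1$ with wedge $\theta$ up to date $N-2$, and differs from it by at most $2/n$ at each of the last two dates.
\end{prop}

\begin{proof}
We define the profile in \textit{Step 1}, bound the gain from a deviation in \textit{Step 2}, bound the loss from the punishment in \textit{Step 3}, and compare the two in \textit{Step 4}.

\vspace{5pt}
\textit{Step 1:} Each date $t<N$ is either normal or a punishment date, and date $1$ is normal. The current wedge is $\theta$ at a normal date. At a punishment date, it is $\theta$ with the single entry $\theta_t$ replaced by $+a_t$.

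At a date $t\leq N-2$, each player takes the reference action for her type, the current position and the current wedge. Her new report is the type closest to her action, with ties broken in favour of $x_+$. Date $t+1$ is a punishment date if and only if some player took neither of her two reference actions at date $t$. At the last two dates we follow Lemma \ref{lem:seed}, with the current wedge.

The belief about a player is that her past types equal her successive reports, and that her present type is drawn from $\eta(\cdot|r^j)$, or from $\eta_1$ at date $1$. Conforming actions reveal the present type, so (a) and (b) of Definition \ref{def:PBE} hold. By backward induction, it suffices to check (c) for deviations at a single date. A player's earlier types contribute only a constant to her cost, so it does not matter whether her earlier reports were true. The last two dates have already been treated.

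Fix $t\leq N-2$, any public history, and a player $i$ with her present type, on which all expectations below are conditioned. Suppose that she changes her action by $\xi$. Let $Z$ be the reference play from the current position and wedge. Let $Z'$ be the play in which she deviates and the reference play with wedge $\theta$ follows from date $t+1$. Let $Z''$ be defined like $Z'$, but with $\theta_{t+1}$ replaced by $a_{t+1}$. Denote her expected costs in these plays by $C,C',C''$.

By Lemmas \ref{lem:seed} and \ref{lem:last}(i), the actual continuations differ from these plays only at the last two dates, and by at most $2/n$. This also proves the assertion about the outcome. Since $|\pa_{y_s}F|+|\pa_{m_s}W|\leq1$, each actual cost is within $4/n$ of the corresponding $C$, $C'$ or $C''$.

\vspace{5pt}
\textit{Step 2:} Pass from $Z$ to $Z'$ by changing first the actions of $i$ and then those of the others. The difference $Z'^i_s-Z_s^i$ is $\cG_s^i$-measurable. By strong convexity and \eqref{eq:ref}, the first change increases her expected cost by at least
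\[
\frac{1-\e}2\xi^2-a_t|\xi|-a_t\,\E\sum_{s>t}|Z'^i_s-Z_s^i| .
\]
By Lemma \ref{lem:ref}(ii), the sum is at most $2\e(|\xi|+N/n)$, and the second change alters her cost by at most $2\Gamma\e^2N/n$. Therefore
\begin{equation}\label{eq:gain}
C'-C\geq\frac{1-\e}2\xi^2-(1+2\e)a_t|\xi|-\frac Nn\geq-\frac{1+6\e}2a_t^2-\frac Nn .
\end{equation}

\vspace{5pt}
\textit{Step 3:} Abbreviate $a=a_{t+1}$, $g=g_{t+1}$, $\vartheta=\theta_{t+1}$ and $\tau=a-\vartheta\in[a,2a]$. By Lemma \ref{lem:ref}(i), the vector $Z''^j-Z'^j$ has the entry $\tau\chi_{t+1}(X_{t+1}^j)$ at date $t+1$ and zero elsewhere, up to errors at dates $s\geq t+1$ whose absolute values sum to at most $2\e\tau$.

Again change the actions of $i$ first. The reports of the others at date $t$ are true, and conditional laws given $\cG_s^i$, $s>t$, do not depend on her own report. So she satisfies \eqref{eq:ref} along $Z'$ under the true law of the types. Put $\pi=\E\chi_{t+1}(X_{t+1}^i)$, which equals $1$ if $t<N-2$. Her expected cost increases by at least
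\[
\pi\vartheta\tau-2\e\tau a+\frac\pi2(1-\e)(1-2\e)^2\tau^2\geq\frac\pi2(a^2-\vartheta^2)-14\e a^2 .
\]
Now change the actions of the others. We have $\E\chi_{t+1}(X_{t+1}^j)\geq p$. Along the relevant segment, $\pa_{m_{t+1}}W\geq g$ and $|\pa_{m_s}W|\leq\Gamma g$ for $s\geq t+1$. So her expected cost increases by at least $(p-2\e\Gamma)g\tau$. Altogether,
\begin{equation}\label{eq:loss}
C''-C'\geq\tfrac12\one_{\{t<N-2\}}(a^2-\vartheta^2)+(p-2\e\Gamma)ga-14\e a^2 .
\end{equation}

\vspace{5pt}
\textit{Step 4:} If she takes the reference action of her other type, there is no punishment, but $|\xi|\geq p/2$. By the first inequality in \eqref{eq:gain}, her actual cost increases by at least $p^2/20-5N/n>0$.

Every other deviation is punished. Add \eqref{eq:gain} and \eqref{eq:loss}, and use \eqref{eq:enforce}, \eqref{eq:small}, $a^2\leq Hga$ and $a_t^2\leq2Hga$. Her actual cost increases by at least
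\[
C''-C-\frac8n\geq\Big(\frac{3p}4-2\e\Gamma-20\e H-5\e\Big)ga>0 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
Let actions be observed and types be private. Under Assumption \ref{ass:lower} and \eqref{eq:n}, the game \eqref{eq:quadratic} has a PBE with
\begin{equation}\label{eq:lower}
\cE(\sigma)\geq\Big|\frac1n\sum_{j}\E Y^j-\E T(X)\Big|\geq\frac{p\e}4\Big(\sum_{t<N}g_t^2\,n^{-2^{t+1-N}}\Big)^{1/2}.
\end{equation}
Consequently,
\[
\frac{p\e g_1}4\,n^{-2^{1-N}}\leq\sup_{\sigma\ \mathrm{PBE}}\cE(\sigma)\leq20\sqrt N\,n^{-2^{1-N}} .
\]
\end{thm}

\begin{proof}
Take $a_t=\e g_tn^{-2^{t-N}}$ for $t<N$, and $a_N=0$. Then $a_t^2\leq4\e g_{t+1}a_{t+1}$ for $t\leq N-2$, so both $\theta=0$ and $\theta=-a$ are enforceable. By Lemma \ref{lem:ref}(i) and \eqref{eq:small}, the mean actions in the two equilibria of Proposition \ref{prop:enforce} are at distance at least $(p-2\e)|a|-6/n\geq p|a|/2$. One of them is thus at distance at least $p|a|/4$ from $\E T(X)$. The first inequality in \eqref{eq:lower} is Jensen's, and the upper bound is Theorem \ref{thm:upper}.
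\end{proof}

\section{Application to Liquidation with Observed Trades}\label{sec:liquidation}

We turn to the $n$-player version of the price impact model in \cite[Section 4]{BZ}. Trader $i$ holds $Q_0$ shares and sells $q_t^i$ of them at date $t$. Her cost is
\[
A\Big(Q_0-\sum_tq_t^i\Big)^2+K\sum_t(q_t^i)^2-\sum_tq_t^i\Big(S_0+\omega_t^i-\sum_{s\leq t}\bar q_s^{-i}\Big).
\]
Here $A\geq0$ penalizes unsold inventory, $K$ is the transaction cost, and the last bracket is the price which she obtains. Past trades are public. The shocks $\omega^i$ are private and independent across traders. We take each of them to be a Markov chain on $\{0,1\}$, started uniformly, which keeps its value with probability $\varrho\in(1/2,1)$.

Assume $P:=S_0+2AQ_0\geq3/2$, and restrict each sale to $[0,R]$, where $R=(2P+1)/(2K)$. Put $y=q/R$ and $x_t=(P+\omega_t)/(2P+1)$. After division by $2KR^2$, and up to a function of the types alone, the cost is \eqref{eq:quadratic} with
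\[
W(y,m)=\frac A{2K}\Big(\sum_ty_t\Big)^2+\frac1{2K}\sum_ty_t\sum_{s\leq t}m_s .
\]
This interaction is Lasry-Lions monotone, because $2\sum_{s\leq t}m_tm_s=|m|^2+(\sum_tm_t)^2$. It is not symmetric in time, which is why the game is non-potential in \cite{BZ}.

Take $\Gamma=4$ and $p=\min\{1/(2P+1),\,1-\varrho,\,2\varrho-1\}$, and let
\begin{equation}\label{eq:K}
K=kN\qquad\text{for a fixed }k\geq(A+1)/\e .
\end{equation}
A transaction cost proportional to $N$ is the usual scaling for $N$ trading dates within a fixed time window. Since $\pa_{m_t}W=\frac1{2K}\sum_{s\geq t}y_s$ and $\Lambda_{ts}\leq(A+1)/K$, Assumption \ref{ass:lower} holds with
\[
g_t=\frac{N-t+1}{8kN}.
\]

We compare the Cournot-Nash map $T$ with the \emph{cartel solution} $T^*$. This is the adapted map minimizing the strongly convex social cost $\E F(X,Z,\cL(Z))$ over plans $Z$. Let $\hat m$ and $m^*$ be the means of $T(X)$ and $T^*(X)$. The optimality conditions are
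\begin{align}
T_t(X)&=X_t-\E[\pa_{y_t}W(T(X),\hat m)\,|\,X_{1:t}],\notag\\
T_t^*(X)&=X_t+\theta_t^*-\E[\pa_{y_t}W(T^*(X),m^*)\,|\,X_{1:t}],\qquad\theta_t^*:=-\frac1{2K}\sum_{s\geq t}m_s^* .\label{eq:cartel}
\end{align}
A priori the right sides have to be projected on $[0,1]$, but they lie in $[1/4,3/4]$. So the constraint on sales does not bind, and $T$ is also an equilibrium of the unconstrained model of \cite{BZ}. Moreover $-4g_t\leq\theta_t^*\leq-g_t$. Taking expectations and subtracting gives $|m^*-\hat m|\geq|\theta^*|/2\geq|g|/2$. Hence $N^{-1/2}\|T^*(X)-T(X)\|$ is bounded below uniformly in $N$.

Since the horizon now varies, we use the error per date,
\[
e(n,N):=N^{-1/2}\sup_{\sigma\ \mathrm{PBE}}\cE(\sigma).
\]

\begin{thm}\label{thm:liquidation}
Consider the above model under \eqref{eq:K}. There are $c,C>0$, depending only on $P,A,\varrho,k$, such that the following holds in the range $n\geq CN^6$.
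\begin{enumerate}[(i)]
\item $cN^{-1/2}\,n^{-2^{1-N}}\leq e(n,N)\leq20\,n^{-2^{1-N}}$.
\item Let $n\to\infty$ and $N=N(n)$. If $N-\log_2\log n\to-\infty$, then $e(n,N)\to0$. If $N\geq(1+\delta)\log_2\log n$ for some $\delta>0$, then $\liminf e(n,N)>0$.
\item There is a PBE whose outcome satisfies
\[
\frac1N\,\E|Y^j-T^*(X^j)|^2\leq C\,\frac{\log\log n}N,\qquad j=1,\dots,n .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For large $C$, the condition $n\geq CN^6$ implies \eqref{eq:n}. Theorem \ref{thm:lower} then gives (i) and the first half of (ii). For the second half, consider the dates $t\leq N\min\{\frac12,\frac\delta{1+\delta}\}$. They satisfy $g_t\geq1/(16k)$ and $N-t\geq\log_2\log n$, and hence $n^{-2^{t+1-N}}\geq\exp(-2)$. They form a positive proportion of all dates, so \eqref{eq:lower} gives the claim.

It remains to prove (iii), where we may assume that $n$ is large. Put $l=\lceil\log_2\log n\rceil$ and $\kappa=p/(10H)$. For $1\leq t<N$ define $a_t=g_tu_t$, where
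\[
u_t=\e n^{-2^{t-N}}\quad\text{if }t\geq N-l,\qquad u_t=\min\{H,(1+\kappa)u_{t+1}\}\quad\text{if }t<N-l .
\]
Let $\theta_t=\theta_t^*$ if $t<N$ and $u_t=H$, and $\theta_t=0$ otherwise. We claim that $\theta$ is enforceable. Only \eqref{eq:enforce} needs an argument, and for $t\geq N-l$ it was checked in Theorem \ref{thm:lower}. Since $H=64/p$ and $|\theta_s^*|\leq4g_s$, we always have $\theta_s^2\leq\frac p4g_sa_s$. So for $t<N-l$ the right side of \eqref{eq:enforce} is at least $(1+\frac p{4H})a_{t+1}^2$. The left side is at most $(1+\kappa)^2(1+1/l)^2a_{t+1}^2$, which is smaller when $l$ is large. This proves the claim.

If $N>l$, then $u_{N-l}\geq\e\exp(-1)$. Therefore $\theta_t\chi_t\equiv\theta_t^*$ outside a set $I$ of at most $l+C'$ dates, where $C'$ depends only on $p$. Let $Z$ be the reference play from date $1$ with wedge $\theta$, and put $v_t=\max_j\|Z_t^j-T_t^*(X^j)\|$. By independence, we may condition on $\cG_t^j$ in \eqref{eq:cartel}, and $\|\bar Z_t^{-j}-m_t^*\|\leq v_t+n^{-1/2}$. Subtracting \eqref{eq:cartel} from \eqref{eq:ref} gives
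\[
v_t\leq4\e\one_I(t)+(\Lambda v)_t+\e n^{-1/2}.
\]
Hence $|v|\leq8\e\sqrt{l+C'}+2\e\sqrt{N/n}$, and Proposition \ref{prop:enforce} completes the proof.
\end{proof}

The equilibria constructed above use pessimistic beliefs after an unexpected action at date $N-1$, and we do not claim that they survive refinements which restrict such beliefs. Our last example shows that no restriction on beliefs can improve the horizon in Theorem \ref{thm:upper}. A kink in the interaction takes over the role of reputation.

\begin{Ex}
Let there be a single type, let actions be observed, and take $\cY_t=[-2^{-t},2^{-t}]$ and
\[
F(y,\nu)=\tfrac12|y|^2+\sum_{t=1}^N2^{-t}m_t[\nu]+\tfrac14\,y_N\,\big|m_{N-1}[\nu]\big| .
\]
Assumption \ref{ass:upper} holds with $\alpha=M=1$, $L=\ell=1/4$ and $B=4$, for every $N$. The Cournot-Nash equilibrium is $y=0$. Put
\[
a_t=2^{-t}\,(8(n-1))^{-2^{t+1-N}},\qquad t<N.
\]
At date $N$, each player takes her optimal action $-|\bar y_{N-1}^{-j}|/4$. At a date $t<N$, everybody plays $+a_t$ if somebody departed from the prescribed action at date $t-1$, and $-a_t$ otherwise.

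Suppose that the others play $u=\pm a_{N-1}$ at date $N-1$. Taking their last actions into account, the cost of the action $y$ is, up to a constant,
\[
\tfrac12y^2-a_{N-1}\,|(n-2)u+y| .
\]
This is minimized at $y=u$. At a date $t\leq N-2$, a deviation saves at most $a_t^2/2$. It also reverses the sign of all actions at date $t+1$, which costs $2^{-t}a_{t+1}=a_t^2/2$. The profile is therefore subgame perfect, and its error is at least $a_1$. Together with Theorem \ref{thm:upper}, this gives
\[
\tfrac1{16}\,n^{-2^{2-N}}\leq\sup_\sigma\cE(\sigma)\leq80\,n^{-2^{1-N}}\qquad\text{for all }n,N\geq2,
\]
where the supremum runs over subgame perfect equilibria. These equilibria therefore converge uniformly to the Cournot-Nash equilibrium if and only if $N-\log_2\log n\to-\infty$.
\end{Ex}

\end{document}
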